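\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ball}{\mathcal{B}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{The classification of continuum limits of lattice networks of neurons with identical gap junctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ FitzHugh--Nagumo neurons on a periodic lattice in dimension $m\ge1$. They are joined by electrical synapses of one fixed conductance and of length at most $R_N\to0$; otherwise the wiring is arbitrary. We determine all continuous models that can arise as $N\to\infty$, in two settings. In both, every limit is a FitzHugh--Nagumo system whose coupling term is a Markov generator. i) If synapses may rectify and convergence is uniform, the generators are exactly those of the Feller processes with continuous paths and speed at most an explicit multiple of $\lim NR_N^{m+1}$. ii) If synapses are symmetric and convergence is in mean square, they are exactly the self-adjoint Markov generators that obey Davies' Gaussian bound, with constant an explicit multiple of $\lim NR_N^{m+2}$. These limits are assumed to exist in $[0,\infty]$, and the value $\infty$ removes the bound. In particular, for symmetric networks the Canuto--Cattani law $R_N\simeq N^{-1/(m+2)}$ is the only one that allows non-trivial limits and excludes non-local ones.
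\end{abstract}

\section{Introduction}

A large population of neurons is usually simulated by replacing it with a continuum. The wiring of a real population is not known in detail. One knows, at best, the strength of a synapse and the distance over which synapses are formed. It is therefore natural to ask which continuous models are compatible with these two data.

We consider this question for electrical synapses, or gap junctions. A junction of conductance $d$ feeds a neuron with a current equal to $d$ times a difference of potentials. It may act on both neurons, or on one of them only; in the latter case it is called rectifying. Canuto and Cattani~\cite{CC} proposed to keep $d$ fixed and to let the number of connections grow with the number $N$ of neurons. They showed by a Taylor expansion that certain translation-invariant wirings of range $R_N\simeq N^{-1/(m+2)}$, in dimension $m$, are consistent with a reaction-convection-diffusion equation. They put this law forward as the one that makes the limit both non-trivial and local. Their argument does not tell whether the law is necessary, nor what other wirings can produce.

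We answer both questions, in every dimension and with exact constants. The answer depends on the two numbers
\begin{equation}\label{eq:constants}
c^*=\lim_{N\to\infty}dN\int_{|z|<R_N}z_1^+\,dz\;,\qquad
d^*=\lim_{N\to\infty}\frac{dN}{2}\int_{|z|<R_N}z_1^2\,dz\;,
\end{equation}
which we assume to exist in $[0,\infty]$. No form is postulated for the limit model. We prove that it must be a FitzHugh--Nagumo system with a coupling term $\A v$, and we identify the operators $\A$ that occur.
\begin{itemize}
\item[i)] When rectification is allowed, the uniform limits are exactly the generators of Feller processes with continuous paths and speed at most $c^*$ (Theorem~\ref{th:rect}).
\item[ii)] For symmetric networks, the mean-square limits are exactly the self-adjoint Markov generators such that
\[
\|e^{\psi}e^{t\A}e^{-\psi}\|_{L^2\to L^2}\le \exp\big(d^*t\,\|\nabla\psi\|_\infty^2\big)
\]
for all smooth $\psi$ and $t>0$ (Theorem~\ref{th:sym}).
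\end{itemize}
Thus, for symmetric networks, the coupling disappears below the law of~\cite{CC}, all limits are local at that law, and every non-local Markovian symmetric coupling appears above it. Rectification changes the critical range to $N^{-1/(m+1)}$. On a ring, any neighbourhood of much more than $N^{1/2}$ neurons then suffices to obtain the reaction-diffusion equation, instead of $N^{2/3}$.

Earlier derivations start from a given family of networks and compute its limit. This has been done for mean-field FitzHugh--Nagumo models~\cite{Crevat}, cardiac lattices~\cite{OV}, graphs with non-local limits~\cite{KM}, and random geometric graphs, both symmetric~\cite{GS} and directed~\cite{HSJ,YCO}. Markov chains with freely chosen rates are known to approximate divergence-form diffusions~\cite{SZ}, and the production of diffusion by fast directed motion is classical~\cite{Kac}. The closest results belong to the theory of composite media. Limits of diffusion energies are Dirichlet forms~\cite{Mosco}, and thin conducting fibres create non-local terms~\cite{MK}. Camar-Eddine and Seppecher~\cite{CS} proved that unbounded conductivities generate all Dirichlet forms in dimension at least three. The case $d^*=\infty$ of ii) is the network counterpart of their theorem, and it is the easy case. The main work lies at finite $c^*$ and $d^*$, where the resources are bounded and almost none may be wasted. We know of no earlier characterization under such a constraint.

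The paper is organized as follows. Section~\ref{sec:model} introduces the networks, and Section~\ref{sec:limits} shows that every continuum limit has a generator. Non-symmetric interactions are treated in Section~\ref{sec:rect}. Symmetric ones are treated in Section~\ref{sec:sym}, first on a ring and then in several dimensions.

\section{Diffusive coupling on the lattice}\label{sec:model}

Let $B=\R^m/\Z^m$, with geodesic distance $|x-y|$ and balls $\ball(x,\eps)$. We place $N=n^m$ neurons at the points $x_i$ of the lattice of spacing $1/n$. A \emph{network} assigns to each neuron $i$ a set $\mathcal Q(i)$ of other neurons, its inputs. It is \emph{symmetric} if $j\in\mathcal Q(i)$ implies $i\in\mathcal Q(j)$. For a fixed $d>0$, the dynamics is
\begin{equation}\label{eq:net}
\dot v_i=f(v_i,r_i)+(L_Nv)_i\;,\quad \dot r_i=g(v_i,r_i)\;,\quad
(L_Nv)_i=d\sum_{j\in\mathcal Q(i)}(v_j-v_i)\;,
\end{equation}
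where $f(v,r)=-v(\alpha_1-v)(1-v)-r$ and $g(v,r)=\alpha_2v-\alpha_3r$, with $\alpha_1,\alpha_2,\alpha_3>0$.

We fix a sequence $R_N\to0$. A network is \emph{admissible} if $|x_i-x_j|\le R_N$ whenever $j\in\mathcal Q(i)$. We assume that the limit $c^*$ in~\eqref{eq:constants} exists in Section~\ref{sec:rect}, and that $d^*$ exists in Section~\ref{sec:sym}.

If either limit is positive, then $nR_N\to\infty$. In that case we divide $B$ into equal cubes, called \emph{boxes}, whose side is much larger than $1/n$ and much smaller than $R_N$. Given finitely many continuous functions $\rho_s>0$ with $\sum_s\rho_s\le1$, we can colour the neurons so that colour $s$ occupies a fraction $\rho_s+o(1)$ of each box. We call this a \emph{colouring with densities $\rho_s$}. If the sum is $1$, every neuron is coloured.

\section{Continuum limits and their generators}\label{sec:limits}

We identify vectors in $\R^N$ with functions that are constant on the lattice cells, and we denote by $\pi_N$ the averaging over these cells. Two settings are treated together. In the \emph{uniform} setting the networks are arbitrary, $X=C(B)$, and $\|\cdot\|$ is the supremum norm. In the \emph{mean-square} setting the networks are symmetric, $X=L^2(B)$, and $\|\cdot\|$ is the $L^2$ norm. In both, $e^{tL_N}$ is a contraction.

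\begin{definition}
A sequence of networks has a continuum limit if, for all $v_0,r_0\in C(B)$, the solutions of~\eqref{eq:net} with data $\pi_Nv_0,\pi_Nr_0$ converge in norm, uniformly on bounded time intervals, to a pair of functions in $C([0,\infty);X)$.
\end{definition}

A \emph{Markov generator} is the generator $\A$ of a strongly continuous semigroup of positive operators $P_t$ on $X$ with $P_t1=1$. In the mean-square setting we also require that it be self-adjoint.

\begin{proposition}\label{prop:structure}
A sequence of networks has a continuum limit if and only if there is a Markov generator $\A$ such that $e^{tL_N}\pi_Nu\to P_tu$ for all $u\in X$, uniformly on bounded time intervals. The limit determines $\A$, and it is the mild solution of
\begin{equation}\label{eq:limit}
\frac{\partial v}{\partial t}=f(v,r)+\A v\;,\qquad \frac{\partial r}{\partial t}=g(v,r)\;.
\end{equation}
\end{proposition}

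\begin{proof}
At a maximum of $|v_i|$ we have $v_i(L_Nv)_i\le0$. Moreover $vf(v,0)\le Cv^2$. Hence $\max_i(|v_i|,|r_i|)$ grows at most by a factor $e^{Ct}$, with $C$ independent of the network. On bounded time intervals we may therefore treat $f$ as globally Lipschitz. If the semigroups converge, Duhamel's formula and Gronwall's lemma give convergence to~\eqref{eq:limit}.

Conversely, suppose that there is a continuum limit, and take the data $(\eta F,0)$ with $F\in C(B)$. Uniformly in $N$ and on bounded time intervals, $v/\eta$ differs by $O(\eta)$ from the first component $\bar v^N$ of the solution of the system linearized at $0$, with data $(\pi_NF,0)$. Letting $\eta\to0$, we see that $\bar v^N$ converges to some $\bar v\in C([0,\infty);X)$ with $\bar v(0)=F$. For large $\lambda$,
\[
\int_0^\infty e^{-\lambda t}\,\bar v^N\,dt=(\mu-L_N)^{-1}\pi_NF\;,\qquad
\mu=\lambda+\alpha_1+\frac{\alpha_2}{\lambda+\alpha_3}\;.
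\]
So these resolvents converge to an element $G_\mu F$ of $X$, and $\mu G_\mu F\to F$ as $\mu\to\infty$. The operators $\mu G_\mu$ extend to positive contractions of $X$ that fix the constants, and they are self-adjoint in the mean-square setting. The resolvent identity passes to the limit. By the Hille--Yosida theorem, $G_\mu=(\mu-\A)^{-1}$ for a Markov generator $\A$. Finally, convergence of one resolvent is equivalent to convergence of the semigroups \cite[Theorem~1.6.1]{EK}.
\end{proof}

We say that $\A$ \emph{is a limit} if it arises in this way from admissible networks. For $F=(F_1,\dots,F_q)\in C(B)^q$ we shall always write
\[
U=(1-\A)^{-1}F\;,\qquad H=\A U=U-F\;.
\]
Both functions are bounded. By separability and a diagonal argument, $\A$ is a limit as soon as the following condition holds.
\begin{itemize}
\item[(R)] For every $q$, every $F\in C(B)^q$, every $\eps>0$ and all large $N$, there is an admissible network with $\|(1-L_N)^{-1}\pi_NF-U\|\le\eps$.
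\end{itemize}
In particular, the set of limits is closed under strong resolvent convergence.

\section{Non-symmetric interactions}\label{sec:rect}

In this section we work in the uniform setting. A Markov generator then defines a Feller process $Y_t$ on $B$. We call $\A$ a \emph{diffusion} if the paths are almost surely continuous, from every starting point. Its \emph{speed} is the least $c\in[0,\infty]$ such that they are almost surely $c$-Lipschitz, from every starting point.

\subsection{A bound on the speed}

\begin{proposition}\label{prop:speed}
Every limit is a diffusion of speed at most $c^*$.
\end{proposition}

\begin{proof}
Convergence of the semigroups implies that the Markov chains generated by $L_N$ converge in law to $Y$ in the Skorokhod space, whenever their starting points converge \cite[Theorem~4.2.11]{EK}. Their jumps are at most $R_N$, so $Y$ is continuous.

Let $c^*<\infty$, and write the lift of the chain to $\R^m$ as a drift term plus a martingale. The component of the drift along a unit vector $e$ is at most
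\[
d\sum_{|x_j-x_i|\le R_N}\big(e\cdot(x_j-x_i)\big)^+\le c^*+o(1)\;.
\]
The variance of the martingale at time $t$ is $O(tR_N)$. Hence $Y$ is $c^*$-Lipschitz.
\end{proof}

\subsection{Reduction to finitely many sites}

We turn to the converse. Let $\A$ be a diffusion of speed $c$, and fix $F$. Let $\omega$ be a subadditive modulus of continuity for $U$ and $H$, with $\omega(\eps)\ge\eps$.

\begin{proposition}\label{prop:chain}
For every small $\eps>0$ there are a partition of $B$ into cubes $C_a$, of side $\ell\le\eps$ and centres $p_a$, a stochastic matrix $(P_{ab})$, and times $0<T_a\le\eps$, such that $P_{ab}=0$ if $|p_a-p_b|>\eps$ and
\begin{align}
\Big|\sum_bP_{ab}U(p_b)-U(p_a)-T_aH(p_a)\Big|&\le2\omega(\eps)T_a\;,\label{eq:dynkin}\\
\sum_bP_{ab}|p_a-p_b|&\le(c+\eps)T_a\;.\label{eq:meanspeed}
\end{align}
If $m=1$ and $c<\infty$, one can also arrange that only neighbouring sites communicate and that $P_{a,a+1}P_{a+1,a}=0$.
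\end{proposition}

\begin{proof}
Let $\tau$ be the minimum of $\eps$ and the exit time from $\ball(Y_0,\eps/2)$. By the Feller property and compactness, $\inf_x\mathbb E_x\tau>0$. Put $T_a=\mathbb E_{p_a}\tau$ and $P_{ab}=\mathbb P_{p_a}(Y_\tau\in C_b)$. Dynkin's formula gives
\[
|\mathbb E_{p_a}U(Y_\tau)-U(p_a)-T_aH(p_a)|\le\omega(\eps)T_a\;,
\]
and $\mathbb E_{p_a}|Y_\tau-p_a|\le cT_a$. For $\ell$ small we may replace $Y_\tau$ by the centre of its cube.

If $m=1$ and $c<\infty$, let $\tau$ be instead the minimum of $\eps$ and the hitting time of $\{p_{a-1},p_{a+1}\}$. Put $P_{a,a\pm1}=\mathbb P_{p_a}(Y_\tau=p_{a\pm1})$, and let $P_{aa}$ be the remaining probability. Since $P_{aa}\le T_a/\eps$, replacing $Y_\tau$ by $p_a$ on the remaining event causes an error of at most $\omega(\ell)T_a/\eps$. So \eqref{eq:dynkin} and~\eqref{eq:meanspeed} hold for $\ell$ small.

Suppose that $P_{a,a+1}P_{a+1,a}>0$. By continuity and the strong Markov property, the process started inside $[p_a,p_{a+1}]$ exits through either end with positive probability. It is then a regular diffusion there, so a continuous strictly increasing function transforms it into a time-changed Brownian motion \cite[Section~VII.3]{RY}. Any given interior level that it reaches is almost surely crossed infinitely often. By Fubini's theorem its paths have infinite variation, which contradicts $c<\infty$.
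\end{proof}

\subsection{Construction of the network}

Assume that $c<c^*<\infty$ or that $c^*=\infty$. In the first case, fix $\hat c<c^*$ and $\kappa\in(0,1/4)$ such that
\begin{equation}\label{eq:slack}
(1+\kappa)(c+\eps)<(1-\kappa)(1-3\kappa)\,\hat c
\end{equation}
for all small $\eps$. In the second case put $\kappa=1/4$. Constants $C$ may depend on these choices, but not on $\eps$ or $N$.

A population of density $\rho_b$ will broadcast the potential at $p_b$. Its travel time is
\[
\psi_b(x)=\inf\int\frac{|dy|}{\hat c\,\rho_b(y)}\;,
\]
the infimum being taken over curves from $x$ to $p_b$.

\begin{proposition}\label{prop:lanes}
There are $\hat c<c^*$, $t_0\le C\eps$ and smooth functions $\rho_b>0$ with $\sum_b\rho_b\le1-\kappa$, such that the sets $D_b=\{\psi_b<t_0\}$ satisfy
\[
\overline{C_b}\cup\{p_a:P_{ab}>0\}\subset D_b\subset\ball(p_b,C\eps)\;,
\]
and $\sum_bP_{ab}\psi_b(p_a)<(1-\kappa)T_a$ for every $a$.
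\end{proposition}

\begin{proof}
If $c^*=\infty$, take $\rho_b=(1-\kappa)\ell^m$ and $\hat c$ large.

Let $c^*<\infty$. Whenever $a\ne b$ and $P_{ab}>0$, join $p_a$ to $p_b$ by a polygonal arc of length at most $(1+\kappa)|p_a-p_b|$. We can arrange that distinct arcs have finitely many common points. For $m\ge2$ this follows by general position, and for $m=1$ from the last assertion of Proposition~\ref{prop:chain}. Let $\Gamma_b$ be the union of the arcs that end at $p_b$, and let $O_b$ be the open set of points closer to $\Gamma_b$ than to any other $\Gamma_{b'}$. The sets $O_b$ are disjoint, and $\Gamma_b\setminus O_b$ is finite. Put
\[
\bar\rho_b=\kappa\ell^m+\kappa\,1_{\operatorname{int}C_b}+(1-3\kappa)1_{O_b}\;.
\]
For these densities, the travel time along the arc from $p_a$ is at most $(1+\kappa)|p_a-p_b|/((1-3\kappa)\hat c)$. Along a radial segment of $\overline{C_b}$ it is at most $C\ell$. Now approximate $\bar\rho_b$ by an increasing sequence of smooth positive functions. Monotone convergence, compactness of $\overline{C_b}$, \eqref{eq:meanspeed} and~\eqref{eq:slack} give the first inclusion and the inequality. The second inclusion holds because $\psi_b(x)\ge|x-p_b|/\hat c$.
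\end{proof}

\begin{proposition}\label{prop:wiring}
For all large $N$ there are an admissible network and values $V_i\in\R^q$ such that
\[
|V_i-U(x_i)|+|(L_NV)_i-H(x_i)|\le C\omega(\eps)\qquad\text{for every }i\;.
\]
\end{proposition}

\begin{proof}
Choose $\delta>0$ so small that $\ball(p_a,3\delta)$ lies in $C_a$, and in $D_b$ whenever $P_{ab}>0$, and that
\[
\sum_bP_{ab}\sup_{\ball(p_a,3\delta)}\psi_b<(1-\kappa)T_a\;.
\]
Take a colouring with densities $\rho_b$. Let $W_b$ be the set of neurons of colour $b$ in $D_b$, and let $W_b^\circ$ be the subset lying in $\ball(p_b,\delta)$. Neurons in no $W_b$ are called free. They include the uncoloured ones, so they fill a fraction at least $\kappa-o(1)$ of each box. All inputs below are taken within distance $R_N$.

\emph{Neurons of $W_b\setminus W_b^\circ$.} Such a neuron $i$ receives all neurons $j$ of colour $b$ with $\psi_b(x_j)<\psi_b(x_i)$. These belong to $W_b$. The function $\psi_b$ is a Riemannian distance. By the first variation formula, for each $x\notin\ball(p_b,\delta)$ there is a unit vector $e$ with
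\[
\psi_b(x+z)\le\psi_b(x)-\frac{e\cdot z}{\hat c\,\rho_b(x)}+O(|z|^2)\;,
\]
uniformly in $x$. Summing over the neurons of colour $b$, we get for large $N$
\[
(L_N\psi_b)_i\le-(1+o(1))\,\frac{dN}{\hat c}\int_{|z|<R_N}z_1^+\,dz\le-1\;.
\]
So the chain started at $i\in W_b$ reaches $W_b^\circ$ in mean time $\tau_i\le\psi_b(x_i)\le C\eps$. Define
\[
V_i=U(p_b)-\tau_iH(p_b)\qquad(i\in W_b)\;.
\]
On $W_b\setminus W_b^\circ$ we have $L_N\tau=-1$, hence $L_NV=H(p_b)$.

\emph{Free neurons.} Let $M\to\infty$ be an integer with $M=o(NR_N^m)$. A free neuron in $\ball(p_a,2\delta)$ is called a relay. It receives $\lfloor MP_{ab}\rfloor$ inputs from $W_b$, for every $b$. Any other free neuron in $C_a$ receives $M$ inputs from $W_a$. In both cases define
\[
V_i=\frac1{|\mathcal Q(i)|}\Big(\sum_{j\in\mathcal Q(i)}V_j-\frac{H(x_i)}d\Big)\;,
\]
so that $(L_NV)_i=H(x_i)$. At this point $|V_i-U(x_i)|\le C\omega(\eps)$ for all neurons.

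For a relay, the average $\bar\tau_i$ of $\tau_j$ over its inputs is at most $(1-\kappa)T_a$ for large $N$. By~\eqref{eq:dynkin},
\begin{equation}\label{eq:relay}
V_i-U(p_a)=(T_a-\bar\tau_i)\big(H(p_a)+O(\omega(\eps))\big)\;.
\end{equation}

\emph{Neurons of $W_a^\circ$.} Here $V_i=U(p_a)$. We give $i$ one relay $j$ after another, until $d\sum_j(T_a-\bar\tau_j)\ge1$. The number needed is bounded independently of $N$, so enough relays are available. The final sum is at most $1+d\eps$. By~\eqref{eq:relay}, $(L_NV)_i=H(p_a)+O(\omega(\eps))$.
\end{proof}

We can now state the first classification.

\begin{theorem}\label{th:rect}
Let $m\ge1$ and $R_N\to0$, and suppose that $c^*\in[0,\infty]$ exists. The uniform continuum limits of admissible networks are exactly the systems~\eqref{eq:limit} in which $\A$ is a diffusion of speed at most $c^*$.
\end{theorem}

\begin{proof}
Necessity is given by Propositions~\ref{prop:structure} and~\ref{prop:speed}. If $c<c^*$ or $c^*=\infty$, Proposition~\ref{prop:wiring} gives $(1-L_N)V=\pi_NF+O(\omega(\eps))$. Since $(1-L_N)^{-1}$ is a contraction, (R) holds. If $0<c=c^*<\infty$, apply this to $\theta\A$ and let $\theta\uparrow1$. If $c^*=0$, then $\A=0$, which is the limit of the empty network.
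\end{proof}

\begin{remark}
\begin{itemize}
\item[i)] The generator $A(x):D^2+b(x)\cdot\nabla$ of a stochastic differential equation with smooth coefficients is a limit if and only if $c^*=\infty$, or else $A\equiv0$ and $|b|\le c^*$. In particular, reaction-diffusion can be obtained exactly when $NR_N^{m+1}\to\infty$.
\item[ii)] At the law of~\cite{CC} one has $c^*=\infty$. By switching off directed connections of that network one can therefore obtain every diffusion. Examples are $D\Delta$ with $D$ larger than the coefficient of the full network, and $u\mapsto e^{W}(e^{-W}u')'$ on a ring, with $W$ merely continuous.
\end{itemize}
\end{remark}

\section{Symmetric interactions}\label{sec:sym}

We now work in the mean-square setting. The energies of a network and of a generator are
\[
\E_N(u)=\frac dN\sum_{\text{edges }\{i,j\}}(u_i-u_j)^2\;,\qquad
\E(u)=\lim_{t\downarrow0}\E^t(u)\;,
\]
where $\E^t(u)=t^{-1}\langle u-P_tu,u\rangle$ increases as $t\downarrow0$. For vector-valued functions we sum over the components. Thus $\E(U)=-\int U\cdot H$.

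The \emph{diffusivity} of $\A$ is the least $D\ge0$ for which Davies' inequality~\cite{Davies}
\begin{equation}\label{eq:davies}
\|e^{\psi}P_te^{-\psi}\|_{L^2\to L^2}\le\exp\big(Dt\,\|\nabla\psi\|_\infty^2\big)
\end{equation}
holds for all smooth $\psi$ and all $t>0$. It is $\infty$ if there is no such $D$. The inequality extends to Lipschitz $\psi$. Taking for $\psi$ a multiple of a distance function, we get
\begin{equation}\label{eq:gauss}
\langle1_E,P_t1_{E'}\rangle\le\sqrt{|E|\,|E'|}\;\exp\Big(-\frac{\dist(E,E')^2}{4Dt}\Big)\;.
\end{equation}
So a generator of finite diffusivity is local, in the sense that $\langle1_E,P_t1_{E'}\rangle=o(t)$ for sets at positive distance. Diffusivity $0$ forces $P_t=\Id$.

\subsection{A bound on the diffusivity}

\begin{proposition}\label{prop:necessary}
Every limit has diffusivity at most $d^*$.
\end{proposition}

\begin{proof}
Let $d^*<\infty$, $\dot u=L_Nu$ and $w=e^\psi u$. On each edge,
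\[
(u_i-u_j)(e^{2\psi_i}u_i-e^{2\psi_j}u_j)\ge-(w_i^2+w_j^2)\big(\cosh(\psi_i-\psi_j)-1\big)\;.
\]
Moreover $d\sum_{j\in\mathcal Q(i)}(\cosh(\psi_i-\psi_j)-1)\le d^*\|\nabla\psi\|_\infty^2+o(1)$. Hence
\[
\tfrac12\,\partial_t\|w\|^2\le\big(d^*\|\nabla\psi\|_\infty^2+o(1)\big)\|w\|^2\;.
\]
Integrate in time and let $N\to\infty$.
\end{proof}

\subsection{Interlaced populations}

The converse goes through an intermediate model. A \emph{medium} consists of finitely many populations $s$, described by bounded measurable functions on $B$. These are densities $\rho_s$ with $\sum_s\rho_s=1$, symmetric conductivity matrices $A_s$, and couplings $\gamma_{ss'}=\gamma_{s's}\ge0$. We require $\rho_s$ and $A_s$ to be uniformly positive. The energy of a family $\phi_s\in H^1(B)^q$ is
\[
\E_{\rm med}(\phi)=\sum_s\int A_s\nabla\phi_s\cdot\nabla\phi_s+\sum_{\{s,s'\}}\int\gamma_{ss'}|\phi_s-\phi_{s'}|^2\;.
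\]
The \emph{response} to $F$ is the minimizer $\phi$ of
\begin{equation}\label{eq:functional}
\sum_s\int\rho_s|\phi_s-F|^2+\E_{\rm med}(\phi)\;.
\end{equation}
By truncation, each component of $\phi_s$ is bounded by $\|F\|_\infty$. The \emph{defect} of the response from a bounded function $U$ is $\sum_s\int\rho_s|\phi_s-U|^2$.

We call the medium \emph{realizable} if for all such $F$ and $U$, all $\eps>0$ and all large $N$, some admissible symmetric network makes $\|(1-L_N)^{-1}\pi_NF-U\|^2$ at most the defect plus $\eps$. To prove (R), it suffices to find realizable media with arbitrarily small defect.

Realizability passes to limits of media, provided that the responses converge in $L^2$ and the densities converge weakly. This covers almost everywhere convergence of the coefficients, under uniform upper and lower bounds.

\begin{proposition}\label{prop:scalar}
Let $0<d^*<\infty$. Every medium with $A_s=d^*\rho_s^2\,\Id$ is realizable.
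\end{proposition}

\begin{proof}
The argument is of the type used in~\cite{GS}. We may assume that the coefficients are continuous. Take a colouring with densities $\rho_s$, and connect all neurons of equal colour within distance $R_N$. In each box, put $\lfloor(N/d)\int_{\rm box}\gamma_{ss'}\rfloor$ edges between the colours $s$ and $s'$. Spread them evenly, so that each neuron gets a bounded number of them. If the $\phi_s$ are smooth and $u_i=\phi_s(x_i)$ on colour $s$, Riemann sums give $\E_N(u)\to\E_{\rm med}(\phi)$.

Conversely, let $u=u^N$ have bounded norm and energy. Let $u^s$ be the function equal, on each box, to the mean of $u$ over colour $s$. For two groups $S,S'$ of neurons,
\[
\sum_{i\in S,\,j\in S'}(u_i-u_j)^2=|S||S'|\big((\bar u_S-\bar u_{S'})^2+\operatorname{var}_Su+\operatorname{var}_{S'}u\big)\;.
\]
Hence $u-u^s\to0$ in mean square on colour $s$, and the edges within this colour have energy at least
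\[
(1-o(1))\,\frac{dN}2\iint_{|x-y|<(1-o(1))R_N}\rho_s(x)\rho_s(y)\,\big(u^s(x)-u^s(y)\big)^2\,dx\,dy\;.
\]
A bound on such integrals implies compactness in $L^2$~\cite{BBM}. If $u^s\to\phi_s$, their lower limit is at least $d^*\int\rho_s^2|\nabla\phi_s|^2$; this is the lower bound of~\cite{Ponce}, applied on small cubes. The edges between different colours have bounded degree, so their energy converges to the coupling term.

It follows that the minimizer $(1-L_N)^{-1}\pi_NF$ of $\|u-F\|^2+\E_N(u)$ converges, on each colour, to the response.
\end{proof}

A uniformly spread population of density $\theta$ has conductivity only $d^*\theta^2$. Arranging it in layers restores the value $d^*\theta$, except in one direction. The next result makes this precise.

\begin{proposition}\label{prop:layers}
Let $0<d^*<\infty$ and $0<\eta<\kappa<1/10$. Suppose that we are given the following measurable data: finitely many $\theta_s\ge0$ with sum $1$, one of the indices being $0$; a set $K\subset B$; a uniformly positive symmetric matrix field $A\le d^*\Id$ on $K$; and a unit vector field $\nu$ on $B\setminus K$. If $m=1$, assume that $K=B$ and that $0$ is the only index. Add one more index $\dagger$, with $\theta_\dagger=0$.

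Then there are $\rho_s$ and $A_s$, forming a realizable medium with any couplings, such that:
\begin{itemize}
\item[i)] on $B\setminus K$, for all $s$, one has $\rho_s\le\theta_s+\eta$ and
\[
d^*\theta_s\Big[(1-3\kappa)(\Id-\nu\otimes\nu)+\tfrac{\kappa^2}5\,\nu\otimes\nu\Big]\le A_s\le(d^*\theta_s+\eta)\Id\;;
\]
\item[ii)] on $K$, one has $\rho_0\ge1-2\kappa$ and $(1-3\kappa)A\le A_0\le A$, while for $s\ne0,\dagger$
\[
\rho_s\le\theta_s+\eta\;,\qquad \tfrac{\kappa^2}5\,d^*\theta_s\Id\le A_s\le(d^*\theta_s+\eta)\Id\;.
\]
\end{itemize}
\end{proposition}

\begin{proof}
A \emph{design} is a family of functions $\zeta_s(y)\ge0$ with sum $1$, which are $1$-periodic in some orthonormal coordinates. Associate with it the means $\rho_s=\int\zeta_s$ over the period cell and the matrices
\begin{equation}\label{eq:cell}
A_se\cdot e=d^*\inf_{w\text{ periodic}}\int\zeta_s^2\,|e+\nabla w|^2\,dy\;.
\end{equation}
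Suppose that a uniformly positive design is given on each cube of a partition of $B$. The media with densities $\zeta_s(x/\delta)$ and conductivities $d^*\zeta_s(x/\delta)^2$ are realizable. As $\delta\to0$, their responses converge to that of $(\rho_s,A_s)$, by periodic homogenization~\cite{JKO}. So the latter medium is realizable. By almost everywhere approximation, the same holds for finite measurable partitions.

Consider first constant data. Divide the period $[0,1)$ into intervals $Y_s$ of lengths $\theta_s$. For i), take the first axis along $\nu$ and
\[
\zeta_s=(1-\kappa)1_{Y_s}(y_1)+\kappa\,1_{Y_s}(y_2)\;.
\]
The infimum in~\eqref{eq:cell} is superadditive in the weight. By Jensen's inequality, it is at least $\theta_s(|e|^2-e_k^2)$ for the weight $1_{Y_s}(y_k)$. This gives the lower bound. The choice $w=0$ gives the upper bound.

For ii), take the axes along the eigenvectors of $A$, with eigenvalues $\lambda_k$, and put
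\[
\zeta_0=(1-\kappa)\prod_{k=1}^mb_k(y_k)^{1/2}\;,\qquad
\zeta_s=\frac\kappa2\big(1_{Y_s}(y_1)+1_{Y_s}(y_2)\big)\quad(s\ne0,\dagger)\;.
\]
The remainder goes to $\zeta_\dagger$. Here $0<b_k\le1$ has harmonic mean $\lambda_k/d^*$ and mean $\bar b_k$ close to $1$. As in~\cite{MS}, the cell problem for $\zeta_0$ separates. It gives a diagonal matrix $A_0$, with entries $(1-\kappa)^2\lambda_k\prod_{l\ne k}\bar b_l$. The other populations are estimated as before.

Now mix each design with a small multiple of the constant design. The infimum~\eqref{eq:cell} is monotone and upper semicontinuous in the weight. So we obtain a uniformly positive design for which all the required inequalities are strict. It also serves for nearby data. The data range in a compact set, hence finitely many designs suffice.
\end{proof}

The defect will be estimated from trial potentials and trial currents, as in the method of Prager and Synge~\cite{PS}. Gradients and currents are $m\times q$ matrices, and divergences are taken column by column. We use the convention $0/0=0$.

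\begin{proposition}\label{prop:gap}
Consider a medium and a number $\kappa\le1$. Suppose that there are potentials $V_s$, currents $J_s$ and exchange currents $I_{ss'}=-I_{s's}$ such that
\begin{align}
\sum_s\int\rho_s|V_s-U|^2&\le\kappa\;,\label{eq:g1}\\
\E_{\rm med}(V)&\le\E(U)+\kappa\;,\label{eq:g2}\\
\sum_s\int A_s^{-1}J_s\cdot J_s+\sum_{\{s,s'\}}\int\frac{|I_{ss'}|^2}{\gamma_{ss'}}&\le\E(U)+\kappa\;,\label{eq:g3}\\
\sum_s\int\Big|\dv J_s+\sum_{s'}I_{ss'}-\rho_sH\Big|&\le\kappa\;.\label{eq:g4}
\end{align}
Then the defect is at most $C\sqrt\kappa$, where $C$ depends only on $F$.
\end{proposition}

\begin{proof}
Let $\phi$ be the response; recall that it is bounded. By~\eqref{eq:g3}, an integration by parts and~\eqref{eq:g4},
\begin{align*}
\E_{\rm med}(\phi)&\ge2\sum_s\int J_s\cdot\nabla\phi_s+2\sum_{\{s,s'\}}\int I_{ss'}\cdot(\phi_{s'}-\phi_s)-\E(U)-\kappa\\
&\ge-2\sum_s\int\rho_sH\cdot(\phi_s-U)+\E(U)-C\kappa\;.
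\end{align*}
Since $\phi_s-F=(\phi_s-U)+H$, the minimum of~\eqref{eq:functional} is at least the defect plus $\|H\|^2+\E(U)-C\kappa$. By~\eqref{eq:g1} and~\eqref{eq:g2}, it is at most $\|H\|^2+\E(U)+C\sqrt\kappa$.
\end{proof}

\subsection{Ranges above the critical law}

\begin{proposition}\label{prop:super}
If $d^*=\infty$, every self-adjoint Markov generator is a limit.
\end{proposition}

\begin{proof}
By using a shorter range, we may apply Proposition~\ref{prop:scalar} with any finite $D$ in place of $d^*$. Take one population for each cube $C_a$ of a partition of side $\ell$, with
\[
\rho_a=(1-\eta)1_{C_a}+\eta\ell^m\;,\qquad A_a=D\rho_a^2\,\Id\;,\qquad
\gamma_{ab}=t^{-1}\langle1_{C_a},P_t1_{C_b}\rangle\;.
\]
As $D\to\infty$, the response tends to the minimizer of~\eqref{eq:functional} among families of constants $\phi_a$. For such families the energy is $\E^t(\phi)$, where $\phi=\sum_a\phi_a1_{C_a}$. As $\eta\to0$, we obtain the Galerkin approximation by step functions of the minimizer of $\|\phi-F\|^2+\E^t(\phi)$. The form $\E^t$ is bounded, so this approximation converges as $\ell\to0$. By the spectral theorem, its limit tends to $U$ as $t\to0$. Thus the defect can be made arbitrarily small.
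\end{proof}

\subsection{The currents of a generator}

From now on $0<d^*<\infty$, and $\A$ has diffusivity at most $d^*$. We know neither a formula for $\A$ nor any regularity of $U$. We therefore add the value $\xi\in\R^q$ of the potential as a new variable, as in kinetic formulations of degenerate parabolic equations~\cite{CP}. Let $\mu$ be the image of Lebesgue measure under $x\mapsto(x,U(x))$.

\begin{proposition}\label{prop:kinetic}
There are a field $\bj\in L^2(B;\R^{m\times q})$ and a compactly supported measure $\M$ on $B\times\R^q$, with values in the symmetric positive semidefinite $q\times q$ matrices, such that
\begin{equation}\label{eq:kinetic}
\dv_x(\bj\mu)+\dv_\xi\M=H\mu
\end{equation}
against $C^1$ test functions, and
\begin{equation}\label{eq:dissipation}
\int d\tr\M=\E(U)\;,\qquad \M\ge\frac1{d^*}\,\bj^T\bj\,\mu\;.
\end{equation}
\end{proposition}

\begin{proof}
Let $\Lambda_t$ be the symmetric measure on $B\times B$ with $\Lambda_t(E\times E')=t^{-1}\langle1_E,P_t1_{E'}\rangle$. Write $z$ for a shortest lift of $y-x$, and $[u]=u(y)-u(x)$. Then $\E^t(u)=\frac12\int[u]^2d\Lambda_t$. Applying~\eqref{eq:gauss} to cubes of side about $\sqrt t$, we get $t\Lambda_t(|z|>M\sqrt t)\le Ce^{-cM^2}$. Hence $\int|z|^k\,d\Lambda_t=O(t^{k/2-1})$, and
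\begin{equation}\label{eq:ui}
\int_S|z|^2\,d\Lambda_t\le M^2t\Lambda_t(S)+Ce^{-cM^2}\qquad(S\subset B\times B)\;.
\end{equation}

Let $\mathsf a^t\,dx$ and $\bj^t\,dx$ be the first marginals of $\frac12z\otimes z\,\Lambda_t$ and $\frac12z\otimes[U]\,\Lambda_t$. By~\eqref{eq:ui} and the Cauchy--Schwarz inequality, both densities are uniformly integrable. Let $\M^t$ be the image of $\frac12[U]\otimes[U]\,\Lambda_t\,ds$, with $s\in[0,1]$, under the map
\[
T(x,y,s)=\big(y,\,U(x)+s[U]\big)\;.
\]
Along a sequence $t\to0$, these three objects converge weakly to $\mathsf a,\bj\in L^1$ and to $\M$. The first part of~\eqref{eq:dissipation} is clear.

For smooth $\Phi$, put $u(x)=\Phi(x,U(x))$. Then
\[
[u]=\nabla_x\Phi(x,U(x))\cdot z+\int_0^1\nabla_\xi\Phi(T)\cdot[U]\,ds+O(|z|^2)\;.
\]
Multiply by $\frac12[U]$ and integrate against $\Lambda_t$. The left side becomes $t^{-1}\int u\,(U-P_tU)$, which tends to $-\int uH$. The remainder is $O(\sqrt t)$. This gives~\eqref{eq:kinetic}.

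Next we show that $\mathsf a\le d^*\Id$. Let $w\ge0$ and $\psi$ be smooth, with $|\nabla\psi|\le1$. By~\eqref{eq:davies} and symmetry,
\[
t\int w(x)w(y)\cosh(\lambda[\psi])\,d\Lambda_t\le e^{d^*\lambda^2t}\|w\|^2\;.
\]
Also $t\int w(x)w(y)\,d\Lambda_t=\|w\|^2-t\E^t(w)\ge\|w\|^2-C_wt$. Using $\cosh s\ge1+s^2/2$ and letting $t\to0$, we obtain
\[
\int w^2\,\mathsf a\nabla\psi\cdot\nabla\psi\le d^*\|w\|^2+C_w\lambda^{-2}\;.
\]
Let $\lambda\to\infty$, with $w$ supported in a small ball on which $\psi$ is linear. The claim follows.

Finally, let $\Phi\ge0$ be continuous, $p\in\R^q$ and $e\in\R^m$. Expand the square in
\[
\frac12\int\Phi(T)\,\big(p\cdot[U]-e\cdot z\big)^2\,d\Lambda_t\,ds\ge0\;.
\]
For each $\delta>0$, the quantity $\Lambda_t(|z|+|[U]|>\delta)$ stays bounded. By~\eqref{eq:ui}, we may therefore replace $\Phi(T)$ by $\Phi(x,U(x))$ in the terms containing $z$. In the limit,
\[
p\cdot\M p\ge\big(2\,e\cdot\bj p-d^*|e|^2\big)\mu\;.
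\]
Taking the supremum over rational $e$ proves~\eqref{eq:dissipation}, and shows that $\bj\in L^2$.
\end{proof}

\subsection{One-dimensional networks}

\begin{proposition}\label{prop:1d}
If $m=1$, then $\A$ is a limit.
\end{proposition}

\begin{proof}
First, every operator $u\mapsto(Au')'$ with smooth $0<A\le d^*$ is a limit. To see this, use Proposition~\ref{prop:layers} with $K=B$, and Proposition~\ref{prop:gap} with $V_0=U$, $J_0=AU'$ and all other trial quantities zero. So it suffices to approximate a general $U$ by functions $(1-\partial_xA\partial_x)^{-1}F$.

Testing~\eqref{eq:kinetic} with functions of $x$ gives $\bj'=H$, so $\bj=(j_1,\dots,j_q)$ is Lipschitz. Let $\Gamma$ be the marginal of $\M$ on $B$. Testing with $\psi(x)\xi_k$ gives $(U_kj_l)'=U_kH_l+\Gamma_{kl}$. Hence $U$ has locally bounded variation on the open set $\Omega=\{\bj\ne0\}$, and $j_lU_k'=\Gamma_{kl}$ there. Since $\Gamma$ is symmetric,
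\begin{equation}\label{eq:ohm}
U'=\bj\,\sigma\quad\text{on }\Omega\;,\qquad\text{where }\sigma=\frac{\tr\Gamma}{|\bj|^2}\ge\frac{dx}{d^*}\;.
\end{equation}

Consider the functional
\begin{equation}\label{eq:dual}
\int_B|F+\zeta'|^2dx+\int|\zeta|^2d\sigma
\end{equation}
on the functions $\zeta\in H^1(B)^q\cap L^2(\sigma)^q$ that vanish off $\Omega$. The function $\bj$ belongs to this space, and $F+\bj'=U$. So~\eqref{eq:ohm} is the Euler--Lagrange equation at $\bj$, for variations with compact support in $\Omega$. These are dense, by truncation. Thus $\bj$ is the minimizer.

Let $\sigma_k$ equal $\sigma$ on $\{|\bj|>1/k\}$ and $dx/d^*$ elsewhere. If $\Omega\neq B$, add to it a mass $k$ at each of the first $k$ points of a dense sequence in $B\setminus\Omega$. The measures $\sigma_k$ are finite. The corresponding functionals on $H^1(B)^q$ are uniformly coercive and increase to~\eqref{eq:dual}, so their minimizers tend to $\bj$ in $H^1$.

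Now mollify $\sigma_k$ to a measure $dx/A$, with $A$ smooth and $0<A\le d^*$. This changes the minimizer arbitrarily little, because bounded sets of $H^1$ are equicontinuous. For the new minimizer $\zeta$, the function $\phi=F+\zeta'$ is close to $U$ in $L^2$ and satisfies $A\phi'=\zeta$. Hence $\phi-(A\phi')'=F$.
\end{proof}

\subsection{Multi-dimensional networks}

Let $m\ge2$, and put $B_0=\{\operatorname{rank}\bj=m\}$. Outside $B_0$ all the currents are parallel to a hyperplane, so layers can carry them without loss. On $B_0$ layers would be wasteful. We first show that a single population suffices there. That independent currents with controlled divergence force regularity is a principle familiar from~\cite{DR,EM}; the square integrability of $\bj$ allows a short proof.

\begin{proposition}\label{prop:regular}
Let $\kappa>0$. There are a set $K\subset B_0$, a function $\Theta_0\in C^1(B)^q$, and a uniformly positive symmetric field $A\le d^*\Id$ on $K$, such that
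\[
\int_{B_0\setminus K}|\bj|^2\le\kappa^3\;,\qquad U=\Theta_0\ \text{ and }\ \bj=A\nabla\Theta_0\ \text{ a.e. on }K\;.
\]
If $G=\nabla\Theta_0$ on $K$ and $G=\bj/d^*$ elsewhere, then $\M'=\M-G^T\bj\,\mu$ is symmetric and positive semidefinite.
\end{proposition}

\begin{proof}
Let $u$ be a component of $U$. Almost every $x_0\in B_0$ is a Lebesgue point of $u$ and an $L^2$-Lebesgue point of $\bj$, and satisfies $|\M|(\ball(x_0,\eps)\times\R^q)=O(\eps^m)$. Fix such a point, and let $\tau_\eps$ be a median of $u$ on $\ball(x_0,\eps)$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. On the unit ball put
\[
w(y)=\chi\Big(\pm\frac{u(x_0+\eps y)-\tau_\eps}{M\eps}\Big)\;,\qquad \bj_\eps(y)=\bj(x_0+\eps y)\;.
\]
By~\eqref{eq:kinetic}, $\dv(w\bj_\eps)$ is a measure of mass at most $C(\eps+1/M)$, where $C$ depends on $x_0$. Moreover $\bj_\eps\to\bj(x_0)$ in $L^2$, and $\bj(x_0)$ has rank $m$. Therefore, for $1<p<m/(m-1)$,
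\[
\|\nabla w\|_{W^{-1,p}}\le C/M+o(1)\qquad(\eps\to0)\;.
\]
Ne\v cas' inequality~\cite{Necas} states that $\|w-\bar w\|_{L^p}\le C\|\nabla w\|_{W^{-1,p}}$, where $\bar w$ is the mean of $w$. Since $w$ vanishes on half of the ball, $\|w\|_{L^p}\le C/M+o(1)$.

So there is an $M$, depending on $x_0$, with the following property. For every $\eps\le1/M$, one has $|u-\tau_\eps|\le M\eps$ on all but a fraction $4^{-m-1}$ of $\ball(x_0,\eps)$. Comparing the radii $\eps$ and $\eps/2$ gives $|\tau_\eps-\tau_{\eps/2}|\le2M\eps$, hence $|\tau_\eps-u(x_0)|\le4M\eps$. Suppose that two points at distance $\eps\le1/M$ have this property with the same $M$. Their balls of radius $\eps$ share a point that is exceptional for neither, so the two values of $u$ differ by at most $10M\eps$.

Thus $B_0$ is, up to a null set, an increasing union of sets on which $U$ is Lipschitz. A Lipschitz function agrees with a $C^1$ function outside a set of arbitrarily small measure \cite[Section~6.6]{EG}. This gives $K$ and $\Theta_0$.

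Now test~\eqref{eq:kinetic} with $\eps\psi(x)\chi((\xi-\Theta_0(x))/\eps)$, where $\chi\in C_c^1(\R^q)$ has an arbitrary gradient at $0$. Letting $\eps\to0$, we find that
\[
\M=\nabla\Theta_0^T\,\bj\,\mu\qquad\text{on the graph of }\Theta_0\;.
\]
So on $K$ the matrix $G^T\bj$ is symmetric and at least $\bj^T\bj/d^*$. As $\bj^T$ is injective, $G$ vanishes on the kernel of $\bj$. Hence $G=S\bj$ for an $m\times m$ matrix $S$, which is symmetric and at least $\Id/d^*$. Put $A=S^{-1}$, and shrink $K$ slightly to make $A$ uniformly positive. The measure $\M'$ vanishes on the graph over $K$. Elsewhere it is nonnegative by~\eqref{eq:dissipation}.
\end{proof}

\begin{proposition}\label{prop:md}
If $m\ge2$, then $\A$ is a limit.
\end{proposition}

\begin{proof}
Fix a small $\kappa$ and apply Proposition~\ref{prop:regular}. By~\eqref{eq:dissipation},
\begin{equation}\label{eq:split}
\E(U)=\int_BG\cdot\bj\,dx+\int d\tr\M'\;.
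\end{equation}
The first term will be produced by conduction within populations, and the second by couplings between them. We shall verify \eqref{eq:g1}--\eqref{eq:g4} with $C\kappa$ in place of $\kappa$, where $C$ depends only on $F$ and $d^*$. Three more parameters are used. They are chosen small in the order $\eps$, $h$, $\eta$, and $o(1)$ refers to this choice.

\emph{Step 1: a finite decomposition.} Put $E_0=K$. Divide $B\setminus K$ into finitely many sets $E_k$, $k\ge1$, of small diameter, with constant matrices $G_k$ such that $\sum_{k\ge1}\int_{E_k}|G-G_k|^2\le\kappa^2$. Choose smooth $\Theta_k$ with $\nabla\Theta_k=G_k$ near $\overline{E_k}$.

Approximate the density of $\M'$ with respect to its trace by a simple function. This gives finitely many vectors $e\in\Z^q$ and compactly supported positive measures $\lambda_e$, such that $\M'-\sum_ee\otimes e\,\lambda_e$ has total variation at most $\kappa$. With $\mu_k=1_{E_k}\mu$, define
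\[
S_k=\dv_x(\bj\mu_k)+\dv_\xi(\nabla\Theta_k^T\bj\,\mu_k)-H\mu_k\;,\qquad
S_*=\dv_\xi\sum_ee\otimes e\,\lambda_e\;.
\]
By~\eqref{eq:kinetic},
\begin{equation}\label{eq:balance}
\sum_{k\ge0}S_k+S_*=\dv_\xi\mathsf R\;,
\end{equation}
where the measure $\mathsf R$ has total variation at most $C\kappa$. A superscript $\eps$ will denote convolution with a product $\varphi_\eps(x)\tilde\varphi_\eps(\xi)$ of standard mollifiers of radius $\eps$.

\emph{Step 2: the populations.} There are three kinds.
\begin{itemize}
\item[a)] Population $0$ has $V_0=\Theta_0$ and $(\theta_0,J_0,H_0)=((1,\bj,H)1_K)*\varphi_\eps$.
\item[b)] For each $k\ge1$ and $\xi_s\in h\Z^q$ there is a population with $V_s=\xi_s+\Theta_k$ and
\[
(\theta_s,J_s,H_s)(x)=\int_{V_s(x)+[0,h)^q}\big((1,\bj,H)\mu_k\big)^\eps(x,\xi)\,d\xi\;.
\]
\item[c)] For each $\xi_s\in h\Z^q$ there is a population with $V_s=\xi_s$ and $\theta_s=0$, $J_s=0$, $H_s=0$. For every $e$, it is coupled to the population $s'$ of the same kind with $\xi_{s'}=\xi_s+he$, by
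\[
\gamma_{ss'}(x)=h^{q-2}\lambda_e^\eps(x,\xi_s)\;,\qquad I_{ss'}=\gamma_{ss'}(V_{s'}-V_s)\;.
\]
\end{itemize}
Only finitely many populations have a nonzero $\theta_s$ or a nonzero coupling, and we discard the others. Let $\mathcal F_k$ be the family of populations attached to $E_k$, with $\mathcal F_0=\{0\}$. Then $\sum_{s\in\mathcal F_k}\theta_s=1_{E_k}*\varphi_\eps$, so $\sum_s\theta_s=1$. For every nonnegative quadratic form $Q$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\sum_{s\in\mathcal F_k}\frac{Q(J_s)}{\theta_s}\le\big(Q(\bj)1_{E_k}\big)*\varphi_\eps\;.
\end{equation}
By Riemann sums, the couplings in c) contribute at most $\int d\tr\M'+C\kappa+o(1)$ to each of \eqref{eq:g2} and~\eqref{eq:g3}.

\emph{Step 3: balancing the currents.} Put
\[
b_s=\dv J_s+\sum_{s'}I_{ss'}-H_s\;,\qquad \beta_x=\sum_sb_s(x)\,\delta_{V_s(x)}\;.
\]
For a measure on $\R^q$, let $\|\cdot\|_*$ be the supremum of its integrals against $1$-Lipschitz functions bounded by $1$, summed over the components. We claim that
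\begin{equation}\label{eq:weak}
\int_B\|\beta_x\|_*\,dx\le C\kappa+o(1)\;.
\end{equation}

For a population of kind b), $\nabla\Theta_k$ is constant on the support of $\mu_k^\eps$. Differentiation shows that $b_s(x)$ is the integral of $S_k^\eps(x,\cdot)$ over $V_s(x)+[0,h)^q$. For kind c), Taylor's formula gives $b_s(x)=h^q(S_*^\eps(x,\xi_s)+O(h))$. As $h\to0$, these parts of $\beta_x$ therefore converge to $(\sum_{k\ge1}S_k^\eps+S_*^\eps)(x,\cdot)$ in the norm $\|\cdot\|_*$, uniformly in $x$.

For population $0$, the function $S_0^\eps(x,\cdot)$ has integral $b_0(x)$, and it is supported within distance $O(\eps)$ of $\Theta_0(x)$. So it suffices to show that $\eps\iint|S_0^\eps|\to0$. With $\bj_K=\bj1_K$, we have
\[
\big(S_0+H\mu_0\big)^\eps(x,\xi)=-\int_B\big(\bj_K(y)-\bj_K(x)\big)^T\nabla_y\Big[\varphi_\eps(x-y)\,\tilde\varphi_\eps\big(\xi-\Theta_0(y)\big)\Big]dy\;.
\]
The term $\bj_K(x)$ could be inserted because a gradient has integral zero on $B$. Hence $\eps\iint|S_0^\eps|$ is at most a constant, independent of $\eps$, times
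\[
\eps+\sup_{|z|\le\eps}\|\bj_K(\cdot+z)-\bj_K\|_{L^1}\;,
\]
which tends to $0$. Finally, $\int\|\dv_\xi\mathsf R^\eps(x,\cdot)\|_*\,dx\le C\kappa$. Together with~\eqref{eq:balance}, this proves~\eqref{eq:weak}.

By linear programming duality, for each $x$ and each component,
\[
\|\beta_x\|_*=\min\Big\{\sum_{\{s,s'\}}|I'_{ss'}|\,|V_s-V_{s'}|+\sum_s\Big|b_s+\sum_{s'}I'_{ss'}\Big|\Big\}\;,
\]
the minimum being over antisymmetric arrays $I'$. The data are continuous in $x$, so we can choose $I'$ piecewise constant and optimal up to $\kappa$. Add $I'_{ss'}$ to the exchange currents, and add $\gamma'_{ss'}=|I'_{ss'}|/(|V_s-V_{s'}|+\eta)$ to the couplings. Since
\[
\frac{|I+I'|^2}{\gamma+\gamma'}\le\frac{|I|^2}{\gamma}+\frac{|I'|^2}{\gamma'}\;,
\]
the coupling terms of \eqref{eq:g2} and~\eqref{eq:g3} increase by at most $C\kappa+o(1)$. After this change,
\begin{equation}\label{eq:balanced}
\sum_s\int\Big|\dv J_s+\sum_{s'}I_{ss'}-H_s\Big|\le C\kappa+o(1)\;.
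\end{equation}

\emph{Step 4: the conductivities.} Choose a measurable unit field $\nu$ on $B\setminus K$ such that $\bj^T\nu=0$ outside $B_0$. Take $\rho_s$ and $A_s$ from Proposition~\ref{prop:layers}, and let all trial quantities of the population $\dagger$ be zero. The resulting medium is realizable. Recall that $1_{E_k}*\varphi_\eps\to1_{E_k}$ in $L^1$. The upper bounds on $A_s$ give
\begin{align*}
\sum_s\int A_s\nabla V_s\cdot\nabla V_s
&\le\int_KA\nabla\Theta_0\cdot\nabla\Theta_0+d^*\sum_{k\ge1}\int_{E_k}|G_k|^2+o(1)\\
&\le\int_BG\cdot\bj+C\kappa+o(1)\;.
\end{align*}
The lower bounds and~\eqref{eq:jensen} give
\[
\sum_s\int A_s^{-1}J_s\cdot J_s\le\frac1{1-3\kappa}\Big(\int_KA^{-1}\bj\cdot\bj+\int_{B\setminus K}\frac{|\bj|^2}{d^*}\Big)
+\frac5{d^*\kappa^2}\int_{B\setminus K}|\bj^T\nu|^2+o(1)\;.
\]
The bracket equals $\int_BG\cdot\bj$, and the last integral is at most $\kappa^3$. In view of~\eqref{eq:split}, we have proved \eqref{eq:g2} and~\eqref{eq:g3}.

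\emph{Step 5: the remaining conditions.} By construction,
\begin{align*}
\sum_s\theta_s(x)|V_s(x)-U(x)|^2&\le2\int\varphi_\eps(x-y)|U(y)-U(x)|^2dy+o(1)\;,\\
\sum_s|H_s(x)-\theta_s(x)H(x)|&\le\int\varphi_\eps(x-y)|H(y)-H(x)|\,dy\;.
\end{align*}
Both right-hand sides tend to $0$ in $L^1$. We have $\rho_s\le\theta_s+\eta$, except for $s=0,\dagger$ on $K$. There $V_0=U$ and $\rho_\dagger\le2\kappa$. This gives~\eqref{eq:g1}. Moreover
\[
\sum_s\int|\rho_s-\theta_s|\le4\kappa+2\int_K(1-\theta_0)+o(1)=4\kappa+o(1)\;,
\]
so~\eqref{eq:balanced} gives~\eqref{eq:g4}. By Proposition~\ref{prop:gap}, the defect is at most $C\sqrt\kappa$. Since $\kappa$ is arbitrary, (R) holds.
\end{proof}

Collecting these results, we obtain the second classification.

\begin{theorem}\label{th:sym}
Let $m\ge1$ and $R_N\to0$, and suppose that $d^*\in[0,\infty]$ exists. The mean-square continuum limits of admissible symmetric networks are exactly the systems~\eqref{eq:limit} in which $\A$ is a self-adjoint Markov generator on $L^2(B)$ of diffusivity at most $d^*$.
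\end{theorem}

\begin{proof}
Necessity is given by Propositions~\ref{prop:structure} and~\ref{prop:necessary}. Sufficiency is given by Proposition~\ref{prop:super} if $d^*=\infty$, and by Propositions~\ref{prop:1d} and~\ref{prop:md} if $0<d^*<\infty$. If $d^*=0$, the only generator is $\A=0$, the limit of the empty network.
\end{proof}

\begin{remark}
\begin{itemize}
\item[i)] If $d^*=\infty$, every operator $\A u(x)=\int W(x,y)(u(y)-u(x))\,dy$ with a bounded symmetric kernel $W\ge0$ is a limit, although all synapses have vanishing length. Hence $0<d^*<\infty$ is the only regime in which some limit is nonzero and all limits are local.
\item[ii)] For $\A=\dv(A\nabla)$, with $A$ symmetric, bounded, measurable and uniformly positive, the associated bilinear form satisfies
\[
\E(e^{-\psi}w,e^\psi w)=\E(w)-\int w^2A\nabla\psi\cdot\nabla\psi\;.
\]
It follows that the diffusivity is the essential supremum of the largest eigenvalue of $A$. So this operator is a limit if and only if $A\le d^*\Id$ almost everywhere.
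\end{itemize}
\end{remark}

\section{Conclusions}

We have determined the continuum limits of periodic lattice networks of FitzHugh--Nagumo neurons with identical gap junctions of vanishing length. When the junctions may rectify, the uniform limits are the diffusions of speed at most $c^*$. When they are symmetric, the mean-square limits are the self-adjoint Markov generators of diffusivity at most $d^*$. In each case the range of the synapses imposes one bound on propagation, and every generator of the class that respects it is attained. For symmetric networks, this shows that the law of~\cite{CC} is the only one with the properties claimed for it. For rectifying networks, a much shorter range suffices.

We have not classified the mean-square limits of rectifying networks, nor the uniform limits of symmetric ones. Our constructions are tailored to the target generator and give no rate of convergence. It would also be interesting to know how the set of limits grows when chemical synapses are added.

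\begin{thebibliography}{99}\small

\bibitem{BBM} J.~Bourgain, H.~Brezis and P.~Mironescu, Another look at Sobolev spaces, in \emph{Optimal Control and Partial Differential Equations}, IOS Press, 2001, 439--455.

\bibitem{CS} M.~Camar-Eddine and P.~Seppecher, Closure of the set of diffusion functionals with respect to the Mosco-convergence, \emph{Math. Models Methods Appl. Sci.} 12 (2002), 1153--1176.

\bibitem{CC} C.~Canuto and A.~Cattani, The derivation of continuum limits of neuronal networks with gap-junction couplings, arXiv:1307.2730.

\bibitem{CP} G.-Q.~Chen and B.~Perthame, Well-posedness for non-isotropic degenerate parabolic-hyperbolic equations, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 20 (2003), 645--668.

\bibitem{Crevat} J.~Crevat, Asymptotic limit of a spatially-extended mean-field FitzHugh--Nagumo model, arXiv:1906.08073.

\bibitem{Davies} E.~B.~Davies, \emph{Heat Kernels and Spectral Theory}, Cambridge University Press, 1989.

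\bibitem{DR} G.~De Philippis and F.~Rindler, On the structure of $\mathcal A$-free measures and applications, \emph{Ann. of Math.} 184 (2016), 1017--1039.

\bibitem{EM} S.~Eriksson-Bique and M.~Murugan, On the energy image density conjecture of Bouleau and Hirsch, preprint, 2025.

\bibitem{EK} S.~N.~Ethier and T.~G.~Kurtz, \emph{Markov Processes: Characterization and Convergence}, Wiley, 1986.

\bibitem{EG} L.~C.~Evans and R.~F.~Gariepy, \emph{Measure Theory and Fine Properties of Functions}, CRC Press, 1992.

\bibitem{GS} N.~Garc\'ia Trillos and D.~Slep\v cev, A variational approach to the consistency of spectral clustering, \emph{Appl. Comput. Harmon. Anal.} 45 (2018), 239--281.

\bibitem{HSJ} T.~B.~Hashimoto, Y.~Sun and T.~S.~Jaakkola, Metric recovery from directed unweighted graphs, arXiv:1411.5720.

\bibitem{JKO} V.~V.~Jikov, S.~M.~Kozlov and O.~A.~Oleinik, \emph{Homogenization of Differential Operators and Integral Functionals}, Springer, 1994.

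\bibitem{Kac} M.~Kac, A stochastic model related to the telegrapher's equation, \emph{Rocky Mountain J. Math.} 4 (1974), 497--509.

\bibitem{KM} D.~Kaliuzhnyi-Verbovetskyi and G.~S.~Medvedev, The semilinear heat equation on sparse random graphs, arXiv:1605.02114.

\bibitem{MK} V.~A.~Marchenko and E.~Ya.~Khruslov, \emph{Homogenization of Partial Differential Equations}, Birkh\"auser, 2006.

\bibitem{MS} A.~Marino and S.~Spagnolo, Un tipo di approssimazione dell'operatore $\sum D_i(a_{ij}D_j)$ con operatori $\sum D_j(\beta D_j)$, \emph{Ann. Scuola Norm. Sup. Pisa} 23 (1969), 657--673.

\bibitem{Mosco} U.~Mosco, Composite media and asymptotic Dirichlet forms, \emph{J. Funct. Anal.} 123 (1994), 368--421.

\bibitem{Necas} J.~Ne\v cas, Sur les normes \'equivalentes dans $W_p^{(k)}(\Omega)$ et sur la coercivit\'e des formes formellement positives, in \emph{\'Equations aux d\'eriv\'ees partielles}, Presses de l'Universit\'e de Montr\'eal, 1966, 102--128.

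\bibitem{OV} J.~Oyarz\'un and M.~Veneroni, Well-posedness and discrete-to-continuum convergence of the Kirchhoff network model, arXiv:2609.18351.

\bibitem{Ponce} A.~C.~Ponce, A new approach to Sobolev spaces and connections to $\Gamma$-convergence, \emph{Calc. Var. Partial Differential Equations} 19 (2004), 229--255.

\bibitem{PS} W.~Prager and J.~L.~Synge, Approximations in elasticity based on the concept of function space, \emph{Quart. Appl. Math.} 5 (1947), 241--269.

\bibitem{RY} D.~Revuz and M.~Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.

\bibitem{SZ} D.~W.~Stroock and W.~Zheng, Markov chain approximations to symmetric diffusions, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 33 (1997), 619--649.

\bibitem{YCO} A.~Yuan, J.~Calder and B.~Osting, A continuum limit for the PageRank algorithm, arXiv:2001.08973.

\end{thebibliography}
\end{document}
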